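# THE COMMUNICATION COST OF SUPPORTING PRICES IN NON-CONVEX ECONOMIES

Claude

*Autonomous unpublished manuscript*

We ask how many bits privately informed agents must exchange to find a price that supports a given Pareto optimum within $\delta$. We assume free disposal and fixed finite numbers of goods and agents. With Clarke's normal cone, $O(\log^2(1/\delta))$ bits suffice. With the smaller limiting normal cone and at least seven goods, every protocol, even a randomized one, needs $\Omega(\delta^{-1/6})$ bits in the worst case. The exponent tends to $1/2$ as the number of goods grows, and $O(\delta^{-2}\log(1/\delta))$ bits always suffice.

## 1. Introduction

Without convexity, what survives of the second welfare theorem is the existence of a price at which every agent satisfies a first-order condition. Following Guesnerie (1975), this condition is expressed by a normal cone, and the choice of the cone determines the strength of the theorem. Bonnisseau and Cornet (1988) proved it, under an interiority assumption on a single agent, for Clarke's normal cone and more generally for the polars of convex cones of tangent directions. In each of their formulations, an agent accepts a convex set of prices.

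Later work gave up this convexity. Khan (1999) and Mordukhovich (2000) obtained the theorem with the limiting normal cone; see also Ioffe (2009). This cone is contained in Clarke's. At an inward kink of a production frontier, it retains the marginal rates of the two sides and discards those in between. For closed sets with free disposal in finitely many goods, the stronger conclusion requires no additional assumption.

We show that this improvement has a cost. Suppose that the optimum is publicly known, that each agent knows only its own technology or preferences, and that the agents cooperate to find a supporting price to $D$ digits. Fix the numbers of goods and agents. If the sets of acceptable prices are convex and have a common non-negative normalized element, a standard cutting-plane procedure succeeds after $O(D^2)$ bits. Our main result is that, with seven goods or more, **the limiting normal cone requires a number of bits exponential in $D$**. The bound holds for randomized protocols and agents with unlimited computing power. Two firms with piecewise linear, constant returns technologies suffice, and the bound extends to every rule contained in the limiting cone. Thus the theorem of Bonnisseau and Cornet cannot be sharpened to the limiting cone, or beyond, without losing fast price discovery.

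To our knowledge, no earlier communication bound distinguishes between these marginal rules. The bounds of Calsamiglia (1977) and Nisan and Segal (2006) concern the realization of an efficient allocation, whereas here the allocation is given. The closest results in method are those of Göös and Pitassi (2018) and Babichenko, Dobzinski and Nisan (2019) on search problems in graphs. Our contribution is a construction of production sets for which every common limiting normal, exact or approximate, reveals a solution of such a problem.

Section 2 describes the model and gives the upper bounds (Theorem 2.1). The lower bound (Theorem 3.1) is stated in section 3 and compared there with earlier work. All proofs are in section 4.

## 2. The model and two upper bounds

There are $\ell\ge2$ goods, $m\ge1$ consumers and $n$ firms, and we put $k=m+n$. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$, and $S=\{p\in\mathbb R^\ell_+\mid p\cdot\mathbf 1=1\}$.

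Let $((x_i^*),(y_j^*))$ be a feasible allocation. Denote by $Y_j$ the production set of firm $j$, and by $P_i^*$ the set of consumption plans that consumer $i$ strictly prefers to $x_i^*$. We suppose that the allocation is a weak Pareto optimum: no feasible allocation has $x_i\in P_i^*$ for all $i$. Throughout, we make the following free-disposal assumption.

**(FD)** For all $i$, $x_i^*\in\operatorname{cl}P_i^*$ and $\operatorname{cl}P_i^*+\operatorname{int}\mathbb R^\ell_+\subset P_i^*$. For all $j$, $Y_j$ is closed and $Y_j-\mathbb R^\ell_+\subset Y_j$.

List the sets $x_i^*-\operatorname{cl}P_i^*$ and $Y_j-y_j^*$ as $Z_1,\dots,Z_k$. They are closed and satisfy

$$0\in Z_i,\qquad Z_i-\mathbb R^\ell_+\subset Z_i,\qquad (Z_1+\dots+Z_k)\cap\operatorname{int}\mathbb R^\ell_+=\emptyset. \tag{1}$$

The last property holds because a strictly positive surplus could be shared among the consumers.

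A vector $p$ is a *Fréchet normal* to a closed set $Z$ at $z\in Z$ if $p\cdot(z'-z)\le o(|z'-z|)$ for $z'\in Z$. When $0\in Z$, the *limiting normal cone* $N^L(Z)$ consists of the limits of Fréchet normals at points tending to $0$. Clarke's normal cone at $0$ is denoted by $N^C(Z)$.

Similarly, $q$ is a *Fréchet subgradient* of a Lipschitz function $f$ at $z$ if $f(z')\ge f(z)+q\cdot(z'-z)+o(|z'-z|)$. We write $\partial f(0)$ for the set of limits of Fréchet subgradients at points tending to $0$. The following facts are standard [Rockafellar and Wets (1998, Chapter 6 and Theorems 8.9 and 9.13)].

**Proposition 2.1.** (a) *$N^C(Z)$ is the closed convex hull of $N^L(Z)$.*

(b) *Let $Z=\{(z,t)\mid t+c(z)\le0\}$, where $c$ is Lipschitz and $c(0)=0$. Then $N^L(Z)=\{\tau(\pi,1)\mid\tau\ge0,\ \pi\in\partial c(0)\}$.*

**Definition 2.1.** A *marginal rule* $N$ assigns a closed cone $N(Z)$ to each agent's set $Z$. A price $p\in S$ is *supporting* for $N$ if it belongs to every $N(Z_i)$. It is *$\delta$-supporting* if, for every $i$, it lies within $\delta$ of $N(Z_i)\cap S$.

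Every $p\in S$ within $\delta$ of a supporting price is $\delta$-supporting. A lower bound for finding $\delta$-supporting prices therefore also applies to the approximation of exact ones.

**Definition 2.2.** In a *protocol*, agent $i$ privately knows $Z_i$, and the agents write bits on a public board. Each bit is an arbitrary function of the writer's set and of the board. The board determines who writes next, when to stop, and the output. A *randomized* protocol may also use public random draws, and must succeed with probability at least $2/3$ on each economy under consideration. The *cost* is the largest number of bits written.

**Theorem 2.1.** *Assume (FD) and let $0<\delta\le1/2$. The constants below are absolute.*

(a) *Let $N$ have convex values. On the economies that have a supporting price for $N$, a deterministic protocol finds a $\delta$-supporting price at cost*
$$O\big(\ell^2\log^2(1/\delta)+k\ell\log(1/\delta)\big).$$

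(b) *For $N=N^L$, a deterministic protocol finds a $\delta$-supporting price at cost*
$$O\big(k^2\ell\,\delta^{-2}\log(k/\delta)\big).$$

Under (FD), Theorem 2.1 of Bonnisseau and Cornet (1988) provides a supporting price for $N^C$, so (a) applies to Clarke's rule. It also applies to the polar cones of their Theorem 3.1, whenever these have a common point in $S$.

Both procedures adapt known methods. The first is the centre-of-gravity method, used for communication bounds by Tsitsiklis and Luo (1987). The second is the gradient planning procedure of Heal (1969), applied to Moreau envelopes.

**Remark 2.1.** A $\delta$-supporting price is equally easy to *verify* under the two rules. One announces a supporting price rounded to $O(\ell\log(1/\delta))$ bits, and each agent approves it with one bit. The size of the verifying message, which is the criterion of the literature on informational efficiency [see Tian (2004) for marginal cost pricing], therefore does not reveal the gap established below.

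## 3. The lower bound and the link with local search

For $\ell\ge7$, let

$$d=\left\lfloor\frac{\ell-3}{2}\right\rfloor,\qquad \gamma_\ell=\frac{d-1}{2d+2}.$$

Then $\gamma_\ell\ge\gamma_7=1/6$, and $\gamma_\ell\to1/2$ as $\ell\to\infty$.

The economies of this section have two firms and one consumer. The consumption set is $\mathbb R^\ell_+$, the utility function is $\min_hx_h$, and the total endowment is $\mathbf 1$. These data are public, and only the production sets vary.

**Theorem 3.1.** *For every $\ell\ge7$ there are $c_\ell,\delta_\ell>0$ such that, for $0<\delta\le\delta_\ell$, there exist finite families $\mathcal Y_1,\mathcal Y_2$ of production sets in $\mathbb R^\ell$ with the following properties.*

(a) *Each set is a finite union of convex polyhedral cones and satisfies free disposal.*

(b) *For every $(Y_1,Y_2)\in\mathcal Y_1\times\mathcal Y_2$, the allocation $x^*=\mathbf 1$, $y_1^*=y_2^*=0$ is a Pareto optimum.*

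(c) *Every randomized protocol that finds a $\delta$-supporting price for $N^L$ on these economies has cost at least $c_\ell\,\delta^{-\gamma_\ell}$.*

A price that is $\delta$-supporting for a smaller rule is $\delta$-supporting for $N^L$. Hence we have

**Corollary 3.1.** *Under the conditions of Theorem 3.1, the bound in (c) holds for every marginal rule $N$ such that $N(Z)\subset N^L(Z)$ whenever $Z$ is a finite union of convex polyhedral cones.*

This covers Ioffe's approximate normal cone, which equals the limiting cone in finite dimension, and the smaller linear normal cone of Treiman (1995). No calculus or continuity property of the rule is assumed.

**Remark 3.1.** Theorems 2.1(b) and 3.1 show that, for fixed $\ell\ge7$, the cost of the limiting rule in these three-agent economies lies between two positive powers of $1/\delta$. We do not determine the exact exponent, and we do not know whether seven goods are necessary.

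**Remark 3.2.** Finding minimizers or stationary points of non-convex functions is known to be hard in several models; see Alistarh and Korhonen (2020), Kornowski and Shamir (2021), and Hollender and Zampetakis (2023). Babichenko, Dobzinski and Nisan (2019) prove polynomial communication bounds for finding a local maximum, on a graph, of the sum of two privately known functions. In those problems the unknown is a point, and all functions involved are evaluated at that same point.

Here the optimum is known, and each firm may obtain the price as a normal at a nearby plan *of its own choice*. The two plans need not be related. A reduction must therefore exclude unintended common normals at all pairs of plans. We achieve this by letting each firm write a message in some coordinates of the price and read the other firm's message from other coordinates. The remaining coordinates can agree only if one message is a best reply to the other and an associated potential fails to decrease.

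**Remark 3.3.** Production is not essential. The sets constructed below have the form $Y_j=\{y\mid F_j(y)\le0\}$, with $F_j$ continuous, piecewise linear and strictly increasing. Consider two consumers with utilities $-F_j(\mathbf 1-x)$ on $\mathbb R^\ell_+$, each holding $\mathbf 1$. This allocation is Pareto optimal, and near $0$ the two agents' sets coincide with $Y_1$ and $Y_2$. The same bound thus holds for exchange economies with two consumers.

## 4. Proofs

Theorem 3.1 is proved first, by means of three lemmas. The first provides a hard search problem. The second restates it in terms of best replies. The third, which is the main step, extracts a solution from two nearly opposite subgradients. Until the end of that proof, $j\in\{1,2\}$ is a firm and $i=3-j$ is the other one.

Let $H+1\ge2$ be a power of $2$. Let $G$ be the vector space with $H+1$ elements over the field of two elements, and list its non-zero elements as $g_1,\dots,g_H$. Consider the directed graph with vertices $(t,g)$, where $0\le t\le H$ and $g\in G$. We call $t$ the *layer* of $(t,g)$. For $t<H$, its successors are $(t+1,g)$ and $(t+1,g+g_{t+1})$. The *root* is $(0,0)$.

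Firm $j$ privately holds a colouring $\chi_j$ of the vertices by $\{0,1,2\}$, in which the root has colour $0$. A vertex is *live* if its two colours agree. A *dead end* is a live vertex with no live successor. Since the root is live, a dead end exists.

**Lemma 4.1.** *For large $H$, a randomized protocol that finds a dead end has cost $\Omega(H)$.*

This is a variant of the pebbling bound of Göös and Pitassi (2018). The proof follows their method of random self-reduction, which goes back to Raz and Wigderson (1992).

*Proof.* We use the following theorem [Kalyanasundaram and Schnitger (1992), Razborov (1992)]. Two parties hold sets $I_1,I_2\subset\{1,\dots,H\}$ with at most one common element. Then deciding whether the sets meet, with error probability at most $1/3$ and public randomness, requires $\Omega(H)$ bits.

For $b\in\{0,1\}^H$, let $\Gamma(b)$ be the path with vertices $(t,\sum_{s\le t}b_sg_s)$, $0\le t\le H$. Let $b^s$ be $b$ with its $s$th bit changed. Then

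$$\Gamma(b^s)\setminus\Gamma(b)=\{(t,g+g_s)\mid (t,g)\in\Gamma(b),\ t\ge s\},$$

and these sets are pairwise disjoint as $s$ varies.

Given $I_1$ and $I_2$, draw $b$ publicly and uniformly. Firm $j$ gives colour $0$ to the vertices of $\Gamma(b)\cup\bigcup_{s\in I_j}\Gamma(b^s)$, and colour $j$ to all others. At each vertex other than the root, both firms then apply the same uniformly random permutation of the three colours. These permutations are public and independent.

Run a protocol of cost $C$ for the dead-end problem. If its output is the last vertex of some $\Gamma(b^s)$, test with two more bits whether $s\in I_1\cap I_2$. Declare that the sets meet only if this test succeeds. No error occurs when they are disjoint.

Suppose that $I_1\cap I_2=\{s\}$. The live set is $\Gamma(b)\cup\Gamma(b^s)$, and the dead ends are the last vertices of these two paths. Given $b$, the pairs of colours at the non-root vertices are independent. They are uniform among equal pairs at live vertices, and uniform among unequal pairs elsewhere. The input of the protocol therefore has the same law given $b$ as given $b^s$. By symmetry, the output is the last vertex of $\Gamma(b^s)$ with probability at least $1/3$.

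Three independent repetitions detect the intersection with probability at least $19/27>2/3$. Hence $3(C+2)=\Omega(H)$. ∎

A *label* is a pair $(v,\kappa)$, where $v$ is a vertex and $\kappa$ is a colouring of $v$ and its successors. There are at most $M=27(H+1)^2$ labels. Let $\alpha_j(v)$ be the label of $v$ with the colours of $\chi_j$. We call these the *own labels* of firm $j$.

To every label $\beta=(v,\kappa)$, with $v$ in layer $t$, firm $j$ assigns a *value* $w_j(\beta)$ and a *reply* $\tau_j(\beta)$:

- If $\kappa(v)\ne\chi_j(v)$, then $w_j(\beta)=H+1$ and $\tau_j(\beta)=\alpha_j(\text{root})$.
- Otherwise $w_j(\beta)=H-t$ and $\tau_j(\beta)=\alpha_j(v')$. Here $v'$ is the first successor of $v$ at which $\kappa$ and $\chi_j$ agree, or $v$ itself if there is none.

For an own label $\alpha$ of firm $j$, put

$$u_j(\alpha,\beta)=4w_j(\beta)+j+\begin{cases}0&\text{if }\alpha=\tau_j(\beta),\\2&\text{otherwise.}\end{cases}$$

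The function $u_j$ depends only on $\chi_j$, and its values lie between $1$ and $4H+8$. The values of $u_1$ are odd and those of $u_2$ are even.

**Lemma 4.2.** *Let $\alpha$ and $\beta$ be own labels of firms $j$ and $i$, respectively. If $\alpha=\tau_j(\beta)$ and $u_j(\alpha,\beta)<u_i(\beta,\alpha)$, then the vertex of $\beta$ is a dead end.*

*Proof.* The inequality gives $4w_j(\beta)<4w_i(\alpha)+3$, hence $w_j(\beta)\le w_i(\alpha)$. Let $v$ be the vertex of $\beta$ and $t$ its layer. If $v$ were not live, we would have $w_j(\beta)=H+1$ and $w_i(\alpha)=H$. If $v$ were live with a live successor, we would have $w_j(\beta)=H-t$ and $w_i(\alpha)=H-t-1$. Both cases are impossible. ∎

We now place the labels on the unit sphere $\Sigma$ of $\mathbb R^d$. For a sufficiently small constant $c_0\in(0,1/4]$ depending only on $d$, set

$$\eta=\frac1{32(H+2)},\qquad \theta=c_0\sqrt\eta\,M^{-1/(d-1)},\qquad \varepsilon=\Big(\frac\theta{16}\Big)^2,\qquad \Delta=\frac{\varepsilon\eta}{10}. \tag{2}$$

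There is a finite set $V\subset\Sigma$, each point $r$ of which carries a label $[r]$, such that:

(i) distinct points of $V$ are at distance at least $\theta$;

(ii) every label occurs within distance $\sqrt\eta$ of every point of $\Sigma$.

Indeed, take a maximal $\sqrt\eta/2$-separated subset of $\Sigma$. The caps of radius $\sqrt\eta/8$ around its points are at mutual distance at least $\sqrt\eta/4$. By comparison of areas, each cap contains $M$ points that are $\theta$-separated, provided $c_0$ is small. Place one copy of every label in each cap.

Let $E\subset\Sigma$ be a finite set that contains $V$ and has a point within $\Delta$ of every point of $\Sigma$. The labelled set $V$ and the set $E$ are public.

Let $V_j$ be the set of points of $V$ that carry an own label of firm $j$. For $r\in V_j$ and $e\in E$, define

$$U_j(r,e)=\begin{cases}\eta\,u_j([r],[r'])&\text{if }|e-r'|<\theta/2\text{ for some }r'\in V,\\0&\text{otherwise.}\end{cases}$$

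By (i) this is unambiguous, and $0\le U_j\le1/8$.

Write $z\in\mathbb R^{\ell-1}$ as $(\xi_1,\xi_2,s_1,s_2)$, with $\xi_1,\xi_2\in\mathbb R^d$ and $s_1,s_2\in\mathbb R$. If $\ell$ is even there is one further coordinate, on which the following functions do not depend. For $r\in V_j$, let

$$A_j^r(z)=\max_{\lambda\in\{0,1/4\}}\Big\{(1-\lambda)\,r\cdot\xi_j-\lambda\varepsilon|s_j|+\big(2-(1+\varepsilon)\lambda\big)|s_i|\Big\},$$

$$B_j^r(z)=\max_{\mu\in\{0,1/2\},\ e\in E}\Big\{-(1-\mu)\,e\cdot\xi_i+\big(\mu+\varepsilon U_j(r,e)-2\big)|s_j|\Big\},$$

and put

$$f_j(z)=\min_{r\in V_j}\big\{A_j^r(z)+B_j^r(z)\big\}. \tag{3}$$

The term $A_j^r$ writes the message $r$ in the price of $\xi_j$. The term $B_j^r$ reads the other firm's message from the price of $\xi_i$.

The function $f_j$ depends only on $\chi_j$. It is continuous, piecewise linear and positively homogeneous, and its partial slopes lie in $[-3,3]$.

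If $r_1,r_2$ attain the minima in (3) at the same point $z$, the choices $\lambda=\mu=0$ and $e=r_i$ give

$$f_j(z)\ge r_j\cdot\xi_j-r_i\cdot\xi_i+2|s_i|-2|s_j|.$$

Adding the two inequalities, we obtain

$$f_1(z)+f_2(z)\ge0\qquad\text{for all }z. \tag{4}$$

**Lemma 4.3.** *Let $z^1,z^2$ be arbitrary points. For $j=1,2$, let $q_j$ be a Fréchet subgradient of $f_j$ at $z^j$, and let $r_j$ attain the minimum in (3) at $z^j$. If $|q_1+q_2|\le\Delta$, then the vertex of $[r_1]$ or the vertex of $[r_2]$ is a dead end.*

*Proof.* Whenever we discuss firm $j$, the symbols $\xi_j,\xi_i,s_j,s_i$ stand for the coordinates of its own point $z^j$. We say that firm $j$ is *at its kink* if $s_i=0$ at $z^j$. The components of $q_j$ are written $q_j[\xi_j]$, $q_j[s_j]$, and so on.

*Step 1: the form of the subgradients.* We have $s_j\ne0$. Otherwise, moving $s_j$ to either $t$ or $-t$, with $t>0$, would lower $f_j$ by at least $t$. No Fréchet subgradient could then exist.

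Near $z^j$, the function $|s_j|$ is therefore linear. Since the coefficient of $|s_i|$ is positive, $A_j^{r_j}+B_j^{r_j}$ is locally a maximum of finitely many linear functions. It majorizes $f_j$ and equals it at $z^j$. Hence $q_j$ is one of its subgradients, that is, a convex combination of the active gradients.

Let $\mathbb E_j$ denote the mean with respect to the weights of this combination. It involves only values of $\lambda$ and pairs $(\mu,e)$ that attain the respective maxima. With $\lambda_j=\mathbb E_j\lambda$ and $\mu_j=\mathbb E_j\mu$, we have

$$q_j[\xi_j]=(1-\lambda_j)r_j,\qquad q_j[\xi_i]=-\mathbb E_j\big[(1-\mu)e\big], \tag{5}$$

$$\big|q_j[s_j]\big|=2-\mu_j-\varepsilon\,\mathbb E_jU_j(r_j,e)+\varepsilon\lambda_j, \tag{6}$$

$$\big|q_j[s_i]\big|\le2-(1+\varepsilon)\lambda_j. \tag{7}$$

Equality holds in (7) if firm $j$ is not at its kink.

*Step 2: each firm reads the other's label.* From (5) and $|q_1+q_2|\le\Delta$,

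$$\big|\mathbb E_j[(1-\mu)e]-(1-\lambda_i)r_i\big|\le\Delta. \tag{8}$$

Since $1-\lambda_i\ge3/4>1/2+\Delta$, some maximizing pair has $\mu=0$. Comparing this pair $(0,e)$ with $(1/2,e)$ gives $-e\cdot\xi_i\ge|s_j|$. Thus $|\xi_i|\ge|s_j|>0$.

Put $e_0=-\xi_i/|\xi_i|$, so that $-e\cdot\xi_i=|\xi_i|\,(1-|e-e_0|^2/2)$ for $e\in\Sigma$. Let $e_1$ be a point of $E$ nearest to $e_0$.

Take any $r\in V_j$, and any pair $(\mu,e)$ attaining the maximum in $B_j^r(z^j)$. Comparison with $(\mu,e_1)$ yields

$$\tfrac12(1-\mu)\,|\xi_i|\,\big(|e-e_0|^2-|e_1-e_0|^2\big)\le\tfrac18\,\varepsilon|s_j|.$$

It follows that

$$|e-e_0|^2\le\Delta^2+\varepsilon/2\le\varepsilon. \tag{9}$$

Apply this with $r=r_j$. Then (8) gives $|(1-\mu_j)e_0-(1-\lambda_i)r_i|\le2\sqrt\varepsilon$. As $e_0$ and $r_i$ are unit vectors, we also have $|\mu_j-\lambda_i|\le2\sqrt\varepsilon$. Hence $(1-\lambda_i)|e_0-r_i|\le4\sqrt\varepsilon$, and so $|e_0-r_i|\le6\sqrt\varepsilon$.

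By (9), the point $e_1$ and all maximizers $e$, for all $r\in V_j$, lie within $7\sqrt\varepsilon<\theta/2$ of $r_i$. At all these points, $U_j(r,e)=U_j(r,r_i)$.

This has two consequences. First, for a number $B$ independent of $r$,

$$B_j^r(z^j)=B+\varepsilon|s_j|\,U_j(r,r_i)\qquad\text{for all }r\in V_j. \tag{10}$$

Second, every maximizer $e$ is a point of $E$ nearest to $e_0$, and so lies within $\Delta$ of $e_0$. Using (8) again and taking norms, we get

$$|\mu_j-\lambda_i|\le2\Delta. \tag{11}$$

*Step 3: one firm is at its kink.* Put $W_j=U_j(r_j,r_i)$ and $\Lambda=\lambda_1+\lambda_2$. By Step 2, the mean of $U_j$ in (6) is $W_j$.

The numbers $|q_j[s_j]|$ and $|q_i[s_j]|$ differ by at most $\Delta$. Combine (6) for firm $j$, (7) for firm $i$, and (11). Since $3\Delta/\varepsilon=0.3\,\eta$, we find, for $j=1,2$,

$$\Lambda\le W_j+0.3\,\eta, \tag{12}$$

$$|\Lambda-W_j|\le0.3\,\eta\quad\text{if firm }i\text{ is not at its kink.} \tag{13}$$

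By parity, $|W_1-W_2|\ge\eta$. For the rest of the proof, let $j$ be the firm with $W_j<W_i$. By (12), $W_i\ge\Lambda+0.7\,\eta$. Then (13), with the firms interchanged, shows that firm $j$ is at its kink. Inequality (12) also gives $\lambda_j\le1/8+0.3\,\eta<1/4$.

*Step 4: that firm uses its reply.* Since $s_i=0$, we have $A_j^r(z^j)=h(r\cdot\xi_j)$, where

$$h(t)=\max\big\{t,\ \tfrac34t-\tfrac14\varepsilon|s_j|\big\}$$

is increasing and $1$-Lipschitz. Since $\lambda_j<1/4$, the value $\lambda=0$ attains the maximum in $A_j^{r_j}(z^j)$. This means that

$$-r_j\cdot\xi_j\le\varepsilon|s_j|. \tag{14}$$

Suppose that $[r_j]\ne\tau_j([r_i])$. By (ii), there is $r\in V_j$ with $[r]=\tau_j([r_i])$ and $-r\cdot\xi_j\ge(1-\eta/2)|\xi_j|$. For this point, $U_j(r,r_i)=W_j-2\eta$. The minimality of $r_j$ and (10) give

$$h(r\cdot\xi_j)-h(r_j\cdot\xi_j)\ge2\eta\varepsilon|s_j|>0.$$

Therefore $r_j\cdot\xi_j<r\cdot\xi_j\le-|\xi_j|/2$, and (14) yields $|\xi_j|\le2\varepsilon|s_j|$. But then

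$$2\eta\varepsilon|s_j|\le r\cdot\xi_j-r_j\cdot\xi_j\le\tfrac12\eta|\xi_j|\le\eta\varepsilon|s_j|,$$

which contradicts $s_j\ne0$.

Thus $[r_j]=\tau_j([r_i])$. Since $W_j<W_i$, Lemma 4.2 shows that the vertex of $[r_i]$ is a dead end. ∎

**Proof of Theorem 3.1.** Define the cost functions

$$c_1(z)=f_1(z)+4\,\mathbf 1\cdot z,\qquad c_2(z)=f_2(-z)+4\,\mathbf 1\cdot z,$$

and the production sets $Y_j=\{(z,t)\in\mathbb R^{\ell-1}\times\mathbb R\mid t+c_j(z)\le0\}$. Let $\mathcal Y_j$ be the family obtained as $\chi_j$ varies. The functions $c_j$ are continuous, piecewise linear and positively homogeneous, with partial slopes in $[1,7]$. This proves (a).

Suppose that $(z_j,t_j)\in Y_j$ for $j=1,2$, with $z_1+z_2\ge0$ and $t_1+t_2\ge0$. By the bound on the slopes and (4),

$$0\ge c_1(z_1)+c_2(z_2)\ge c_1(z_1)+c_2(-z_1)+\mathbf 1\cdot(z_1+z_2)\ge\mathbf 1\cdot(z_1+z_2)\ge0.$$

Hence $z_1+z_2=0$ and $t_1+t_2=0$. So $(Y_1+Y_2)\cap\mathbb R^\ell_+=\{0\}$, which proves (b).

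By (2), $\Delta$ is of the order of $H^{-2-4/(d-1)}=H^{-1/\gamma_\ell}$, with constants depending only on $d$. For small $\delta$, choose the largest admissible $H$ with $\Delta\ge200\,\ell^2\delta$. This $H$ is at least a constant multiple of $\delta^{-\gamma_\ell}$.

Consider a protocol of cost $C$ as in (c). Given their colourings, the firms form $Y_1$ and $Y_2$ and run the protocol. They can simulate the consumer, whose data are public. Suppose that the output $p$ is $\delta$-supporting, which happens with probability at least $2/3$.

Each firm privately chooses $p_j\in N^L(Y_j)\cap S$ within $\delta$ of $p$. By Proposition 2.1(b), $p_j$ is proportional to $(\pi_j,1)$ for some $\pi_j\in\partial c_j(0)$. Its last coordinate is at least $1/(7\ell)$, so

$$|\pi_1-\pi_2|\le(7\ell+49\ell^2)\,|p_1-p_2|\le100\,\ell^2\delta\le\Delta/2.$$

Now $\pi_1-4\cdot\mathbf 1\in\partial f_1(0)$ and $4\cdot\mathbf 1-\pi_2\in\partial f_2(0)$. Each firm privately chooses a point $z^j$ and a Fréchet subgradient $q_j$ of $f_j$ at $z^j$, within $\Delta/4$ of its vector. Whatever these choices, $|q_1+q_2|\le\Delta$.

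Each firm announces the label of a minimizer $r_j$ at $z^j$, and then says whether the other firm's vertex is a dead end. This takes $O(\log H)$ bits. By Lemma 4.3, one of the two vertices is a dead end. (A firm that cannot make the choices above announces an arbitrary own label.)

Lemma 4.1 now gives $C+O(\log H)=\Omega(H)$. This proves (c) for sufficiently small $\delta$. ∎

**Proof of Theorem 2.1(a).** Let $K_i=N(Z_i)\cap S$, and let $p^*$ be a common point of these compact convex sets. Put $S^*=p^*+(\delta/4)(S-p^*)$. Fix publicly a $\delta/4$-net of the unit sphere of $\mathbb R^\ell$ with at most $(12/\delta)^\ell$ points.

The agents maintain a public convex set $Q$ with $S^*\subset Q\subset S$, starting from $Q=S$. Let $p$ be its centre of gravity. Each agent says whether $p$ is within $\delta$ of $K_i$. If all say yes, the output is $p$.

Otherwise, the first agent $i$ who says no chooses a unit vector $a$ with $a\cdot(p-q)>\delta$ for all $q\in K_i$. It announces a net point $\tilde a$ within $\delta/4$ of $a$. Since $S$ has diameter $\sqrt2$, every $q\in S^*$ satisfies

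$$\tilde a\cdot(p-q)>\delta-\tfrac{\sqrt2}{4}\delta-\tfrac{\sqrt2}{4}\delta>0.$$

Replace $Q$ by $\{q\in Q\mid\tilde a\cdot(p-q)\ge0\}$, which still contains $S^*$.

By the theorem of Grünbaum (1960), a hyperplane through the centre of gravity of a convex body leaves at most a fraction $1-\exp(-1)<2/3$ of its volume on each side. In the affine hull of $S$, the volume of $S^*$ is $(\delta/4)^{\ell-1}$ times that of $S$. There are therefore $O(\ell\log(1/\delta))$ rounds, each of $k+O(\ell\log(1/\delta))$ bits. ∎

**Proof of Theorem 2.1(b).** Put $\varphi_i(z)=\min\{t\mid z-t\mathbf 1\in Z_i\}$. By (1), this function is finite and non-decreasing, with $\varphi_i(0)=0$ and $\varphi_i(z+t\mathbf 1)=\varphi_i(z)+t$. In particular, it is $1$-Lipschitz. Also by (1),

$$\sum_i\varphi_i(z_i)\ge0\qquad\text{whenever }\sum_iz_i=0. \tag{15}$$

A Fréchet subgradient of $\varphi_i$ at $w$ belongs to $S$, and is a Fréchet normal to $Z_i=\{\varphi_i\le0\}$ at $w-\varphi_i(w)\mathbf 1$. Hence $\partial\varphi_i(0)\subset N^L(Z_i)\cap S$.

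The agents must magnify their sets along the same scales. Fix in advance a free ultrafilter on the positive integers, and let $\psi_i(z)$ be the limit of $\nu\varphi_i(z/\nu)$ along it. (If $Z_i$ is a cone, then $\psi_i=\varphi_i$.) The functions $\psi_i$ are $1$-Lipschitz, vanish at $0$, and satisfy (15). By equicontinuity, each is the locally uniform limit of a subsequence of the functions $\nu\varphi_i(\cdot/\nu)$. Define

$$\Psi_i(z)=\min_w\big\{\psi_i(w)+\tfrac12|z-w|^2\big\}.$$

If $w$ attains this minimum, then $z-w\in\partial\varphi_i(0)$. To see this, let $w_\nu$ minimize

$$\nu\varphi_i(\cdot/\nu)+\tfrac12|z-\cdot|^2+|\cdot-w|^2$$

along the subsequence. The points $w_\nu$ are bounded, and $w$ is the unique minimizer of the limit function. Hence $w_\nu\to w$. The vector $z-w_\nu-2(w_\nu-w)$ is a Fréchet subgradient of $\varphi_i$ at $w_\nu/\nu$, and it tends to $z-w$.

Let $\rho=\delta/(8\sqrt k)$, and fix a public $\rho$-net of $S$ with at most $(3/\rho)^\ell$ points. The agents maintain public vectors $z_i$ with sum $0$, starting from $z_i=0$.

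In each round, agent $i$ chooses a minimizer $w_i$ for $\Psi_i(z_i)$ and sets $p_i=z_i-w_i\in N^L(Z_i)\cap S$. It announces a net point $\tilde p_i$ within $\rho$ of $p_i$. Let $\bar p$ be the mean of the announcements, and put $v_i=\tilde p_i-\bar p$. If $|v_i|\le\delta/2$ for all $i$, the output is $\bar p$, which is $\delta$-supporting. Otherwise each $z_i$ is replaced by $z_i-v_i$.

In the second case, $R=(\sum_i|v_i|^2)^{1/2}$ exceeds $\delta/2$. Using $w_i$ as a candidate in $\Psi_i(z_i-v_i)$, and noting that $\sum_i\tilde p_i\cdot v_i=R^2$, we obtain

$$\sum_i\big[\Psi_i(z_i-v_i)-\Psi_i(z_i)\big]\le-\sum_ip_i\cdot v_i+\frac{R^2}2\le-\frac{R^2}2+\rho\sqrt k\,R\le-\frac{\delta^2}{16}.$$

The sum $\sum_i\Psi_i(z_i)$ is initially at most $0$. It never falls below $-k/2$, because $\Psi_i\ge\psi_i-1/2$ and the $\psi_i$ satisfy (15). The protocol therefore stops within $8k\delta^{-2}+1$ rounds, each of $O(k\ell\log(k/\delta))$ bits. ∎

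**Remark 4.1.** On the economies of Theorem 3.1, Clarke's rule needs no communication at all: the price proportional to $(4,\dots,4,1)$ supports every one of them.

Indeed, let $j$ be a firm and $i$ the other, and take $r\in V_j$ and $e\in E$. At the point with $\xi_j=-Rr$, $\xi_i=-Re$, $s_j=\pm1$ and $s_i=0$, the minimizer in (3) is unique when $R$ is large. There $f_j$ has a Fréchet subgradient $q$ with $q[\xi_j]=\frac34r$, $q[\xi_i]=-e$, $q[s_i]=0$, and $q[s_j]$ of either prescribed sign. By homogeneity, $q\in\partial f_j(0)$. By (ii), for any direction one of these vectors has a non-negative scalar product with it. Hence $0$ lies in the convex hull of $\partial f_j(0)$, and Proposition 2.1 gives the assertion.
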